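# The Worst-Case Cost of Learning Halfspaces by Longest-Edge Bisection

Claude

*Autonomous unpublished manuscript*

## 1 ABSTRACT

Kelner's Version Space Minimizer learns a halfspace in $\mathbb R^n$ by repeatedly bisecting the longest edge of a simplex with $n$ vertices. Its analysis rests on Kearfott's 1978 theorem that $n-1$ bisections multiply the diameter by at most $\sqrt3/2$. Volume suggests the factor $1/2$, which is the correct asymptotic rate for triangles. We determine the worst-case rate in high dimension, including the order of the second term: a factor $\sqrt3/2$ costs $n-\Theta(\sqrt n)$ bisections. The lower bound holds on an open set of simplices, for every way of breaking ties. We also show that the Version Space Minimizer uses $(4.8188\ldots+o(1))\,n\log_2(\sqrt n/\epsilon)$ labels in the worst case over targets and tie-breaking.

## 2 INTRODUCTION

A membership query returns one bit, so a natural aim is to halve the version space with each query. The Version Space Minimizer [1] does this exactly. Its version space is a simplex, and each query splits it into two simplices of equal volume through the midpoint of a longest edge.

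The error guarantee, however, depends on the diameter of the version space. The label complexity of the algorithm is therefore governed by an older question: how quickly does longest-edge bisection reduce diameters?

After $p$ bisections in dimension $d$, Kearfott [2] guarantees the factor $(\sqrt3/2)^{\lfloor p/d\rfloor}$. Simplices that stay well shaped achieve order $2^{-p/d}$. The two exponents differ by the factor $\log 2/\log(2/\sqrt3)=4.8188\ldots$. Kearfott's proof assumes the worst geometry at every step, and it is not apparent that a simplex can keep reproducing that geometry.

This paper makes three contributions.

1. We show that Kearfott's exponent is asymptotically attained along infinite branches, on an open set of simplices.
2. We improve Kearfott's bound in all large dimensions. The improvement matches the construction in the order of the second term.
3. We determine the worst-case label complexity of the Version Space Minimizer up to a factor $1+o(1)$, uniformly in the accuracy.

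## 3 RELATED WORKS

### ACTIVE LEARNING OF HALFSPACES

Exponential savings under the uniform distribution are known for selective sampling [9] and for synthesized queries [10]. Hopkins, Kane, Lovett and Mahajan [11] give nearly optimal bounds for arbitrary distributions. Kelner [1] proves the deterministic bound $O(n\log(n/\epsilon))$ for the Version Space Minimizer.

A useful benchmark is the elementary method that finds the signs of the coordinates, locates the largest coordinate, and binary searches the ratios. It uses $n\log_2(\sqrt n/\epsilon)+O(n)$ labels. Our result shows that longest-edge bisection needs about $4.82$ times as many in the worst case.

### SIMPLEX BISECTION METHOD

For triangles, Rosenberg and Stenger [3] proved that angles stay bounded below. Stynes [4] and Adler [5] proved diameter bounds of the optimal order $2^{-p/2}$.

Degenerating branches in dimension three and above were found by Korotov [6], by Adiprasito, Kalmanovich and Solomon [7], and by Korotov and Křížek [8]. We share two devices with that work: periodic bisection sequences with a linear return map, and the lifting of a branch from a face to the whole simplex [7]. To our knowledge, the worst-case exponent in high dimension has not been determined before, even to first order. One step of our construction uses the standard weighted-distance idea behind power diagrams [12].

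## 4 PRELIMINARIES AND NOTATION

Write $q=\sqrt3/2$, $\operatorname{Log}=\log_{1/q}$, and $|\cdot|$ for the Euclidean norm.

A bisection selects a longest edge $xy$ and keeps one of the two halves. If the half containing $y$ is kept, we say that $x$ **jumps toward** $y$. The vertex $x$ keeps its name and moves to $x'=(x+y)/2$. For every point $z$,

$$|x'-z|^2=\tfrac12|x-z|^2+\tfrac12|y-z|^2-\tfrac14|x-y|^2. \tag{1}$$

A **branch** is an infinite sequence of bisections, and $D_p$ is the diameter after $p$ of them. Kearfott's theorem [2] states that $D_p\le q^{\lfloor p/(n-1)\rfloor}D_0$ on every branch of a simplex with $n$ vertices.

A **configuration** is a finite family of points, with coincidences and affine dependencies allowed. A **round** designates some points as movers and gives each mover $x$ a target $y(x)$ among the non-movers. Executing the round makes every mover jump once toward its target.

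**Definition.** Let $L=\min_x|x-y(x)|$. The round is **forced** if:

- (F1) for each mover $x$, the target $y(x)$ is the unique non-mover farthest from $x$;
- (F2) the set of movers and the set of non-movers both have diameter less than $L$;
- (F3) $|x-y(x)|^2<2L^2$ for each mover $x$.

These conditions are open. They also survive the duplication of a point that is not a target.

**Lemma 4.1.** Until a forced round is complete, every longest pair consists of a mover that has not yet jumped and its target. Hence longest-edge bisection can execute the round under any tie-breaking rule.

*Proof.* Suppose $x$ has not jumped. By (F1) and (F2), its distances to the other non-movers and to the original positions of the movers are less than $|x-y(x)|$. By convexity, so are its distances to movers that have jumped.

Two non-movers, or two movers that have jumped, are at distance less than $L$ by (F2). Finally, for a jumped mover $x'$ and a non-mover $z$, (1) and (F1) give
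$$|x'-z|^2\le\tfrac14|x-y(x)|^2+\tfrac12|y(x)-z|^2<L^2.\qquad\square$$

## 5 ALGORITHM

We recall the Version Space Minimizer [1]. The target $w^*\in\mathbb R^n$ has $\|w^*\|_1=1$. The data are uniform on the sphere, so the error of a hypothesis is its angle with $w^*$ divided by $\pi$.

1. Query the standard basis vectors. The version space becomes a regular simplex with vertices $\pm e_i$ and diameter $\sqrt2$.
2. While the diameter exceeds $\pi\epsilon/(2\sqrt n)$, select a longest edge. Query a normal to the span of its midpoint and the other $n-2$ vertices, and keep the consistent half.
3. Return the centroid.

The threshold in step 2 is the one derived in the proof in [1]. The choice among equally long edges is left unspecified there. Every finite initial part of a branch is a run of the algorithm, since any interior point of its last simplex can serve as $w^*$.

Let $Q(n,\epsilon)$ be the largest number of labels used, over all targets and all tie-breaking rules.

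## 6 LABEL BOUND ANALYSIS

**Theorem 6.1 (Worst-case rate of longest-edge bisection).** There are absolute constants $c,C>0$ such that the following hold for all large $n$.

(a) Every branch of every simplex with $n$ vertices satisfies
$$D_p\le D_0\,q^{(p-2n)/(n-c\sqrt n)}\qquad\text{for all }p.$$

(b) There are $c_n>0$ and a nonempty open set of simplices with $n$ vertices in $\mathbb R^{n-1}$, each of which has, under every tie-breaking rule, a branch with
$$D_p\ge c_nD_0\,q^{p/(n-C\sqrt n)}\qquad\text{for all }p.$$

**Theorem 6.2 (Label complexity of the Version Space Minimizer).** As $n\to\infty$, uniformly in $0<\epsilon\le1/2$,
$$Q(n,\epsilon)=(1+o(1))\,n\operatorname{Log}(\sqrt n/\epsilon).$$
Moreover, for every $\eta>0$ there is $C_\eta$ with the following property. If $n\ge C_\eta$, then any stopping rule and output rule that guarantee error at most $\epsilon$ from these queries need at least $(1-\eta)\,n\operatorname{Log}(1/\epsilon)-C_\eta n$ labels in the worst case.

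### THE UPPER BOUND

Assign to the bisection of an edge of length $D$ the **time** $\operatorname{Log}(D_0/D)$. By (1), the new vertex is within $qD$ of the entire simplex. Consecutive jumps of one vertex are therefore at least one time unit apart. We show that a vertex can stay close to this maximal speed only if many others stand still.

**Lemma 6.3.** There is an absolute $\eta_0\in(0,1/10]$ with the following property. Suppose a vertex makes consecutive jumps $0,\dots,K$, at most $1+\eta_0$ time units apart, toward points $y_0,\dots,y_K$. Then these points are distinct, and the vertex at $y_k$ does not move between jumps $0$ and $k$.

*Proof.* Just before jump $j$, let $S_j$ be the simplex, $\Delta_j$ its diameter, and $x_j$ the position of the jumping vertex. For $z\in S_j$ define the nonnegative numbers
$$\alpha_j(z)=1-|x_j-z|^2/\Delta_j^2,\qquad \beta_j(z)=1-|y_j-z|^2/\Delta_j^2.$$
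We have $\Delta_{j+1}^2\ge\frac34(1-\eta_0)\Delta_j^2$. Hence (1) gives, for $z\in S_{j+1}$,
$$\alpha_j(z)+\beta_j(z)\le\tfrac32\bigl(\alpha_{j+1}(z)+\eta_0\bigr). \tag{2}$$
Since $\alpha_k(y_k)=0$, iteration yields $\alpha_j(y_k)\le3(3/2)^{k-j}\eta_0$.

If $k>j+l$, then $|y_k-y_{j+l}|\le\Delta_{j+l}\le q^l\Delta_j$, so $\alpha_j(y_k)\le\alpha_j(y_{j+l})+2q^l$. Choosing first $l$ and then $\eta_0$, we obtain
$$\alpha_j(y_k)\le1/10\qquad\text{for all }j\le k.$$

For $j<k$, (2) now gives $\beta_j(y_k)<1$, so $y_j\ne y_k$.

Suppose the vertex at $y_k$ arrived there at or after jump $j$ and before jump $j+1$, where $j<k$. Then $y_k$ is the midpoint of two points of $S_j$ at distance at least $\Delta_{j+1}$. By (1), $\alpha_j(y_k)\ge\Delta_{j+1}^2/(4\Delta_j^2)>1/10$, a contradiction. $\square$

*Proof of Theorem 6.1(a).* Call a vertex busy during $[\tau,\tau+1)$ if it jumps at time $\tau$, and idle at all other times. Its busy intervals are disjoint.

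Let $W=\lceil\sqrt n\rceil$. We claim that each window $[\tau,\tau+W]$ contains total idle time at least $\eta_0n$. This is clear unless some vertex is idle for less than $\eta_0$ in the window.

The jumps of such a vertex in the window satisfy Lemma 6.3. The first occurs before time $\tau+2$, and at least $W/3$ occur after time $\tau+W/2$. The targets of the latter are distinct vertices, each idle throughout $[\tau+3,\tau+W/2]$. They contribute at least $W^2/9\ge\eta_0n$, proving the claim.

The first $p$ jumps occur by time $\tau_p=\operatorname{Log}(D_0/D_p)$. Therefore
$$p\le n(\tau_p+1)-\eta_0n\lfloor\tau_p/W\rfloor\le(n-c\sqrt n)\tau_p+2n.\qquad\square$$

### SWEEPING A PATH

Lemma 6.3 indicates what a slow branch must contain: a long, prearranged sequence of targets. We arrange $J$ targets along a path with geometrically decreasing edges. Almost all the vertices travel together and jump toward the targets in turn.

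This uses up the path. To restore it, we place a small cluster, called a template, at its end. In the last round, each used target jumps toward its own point of the template, and the midpoints form a new path. Templates only undergo similarities, so they can be reused indefinitely.

For $0\le i\le J$ put
$$\delta_i=\frac1{100\,(1+\min(i,J-i))^2}.$$
Then $\sum_i\delta_i=O(1)$ and $\delta_i\le(1+|i-k|)^2\delta_k$.

Let $\varphi_1,\dots,\varphi_J$ be unit vectors with $\langle\varphi_i,\varphi_{i+1}\rangle=-q/2$ and all other pairs orthogonal. Their Gram matrix has eigenvalues in $[1-q,1+q]$.

A **sweep** of a path $p_0,\dots,p_J$ consists of rounds $1,\dots,J$. In round $k$, the points $p_0,\dots,p_{k-1}$ jump toward $p_k$. Just before round $k$, the edge $p_i-p_{i-1}$ has been multiplied by $2^{i-k}$ if $i\le k$ and is otherwise unchanged.

**Lemma 6.4.** Let the edges be $\lambda_i\varphi_i$ with $\lambda_i>0$. Suppose that $r_i=\lambda_{i+1}/\lambda_i$ and $1/(2r_i)$ are both at most $q-\delta_i$ for $1\le i<J$. Just before round $k$, the following hold with $U=\lambda_k^2$:

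- (S1) $\frac34U\le|x-p_k|^2\le U$ for each mover $x$;
- (S2) the movers and the non-movers each have squared diameter at most $(\frac34-\frac14\delta_k)U$;
- (S3) $|x-z|^2\le|x-p_k|^2-\frac14\delta_kU$ for each mover $x$ and each non-mover $z\ne p_k$.

*Proof.* Moving away from edge $k$ in either direction, successive lengths have ratios in $(1/2,q)$. Extend a sum of consecutive edges by an edge of length $t$, adjacent to an edge of length $t'$. The squared norm decreases by $qtt'-t^2$, and
$$0\le qtt'-t^2\le(t'^2-t^2)/4,$$
where the second inequality is $(t'/2-qt)^2\ge0$. Telescoping proves (S1).

The same observation bounds the two diameters by $\lambda_k/(2r_{k-1})$ and $\lambda_kr_k$, or by zero when the set is a single point. This gives (S2). Adding edge $k+1$ lowers a squared distance by $r_k(q-r_k)U\ge\delta_kU/2$, and later edges lower it further. This gives (S3). $\square$

Define
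$$\ell_1=1,\qquad \ell_{i+1}=(q-\delta_i)\ell_i,\qquad m_i=2^{1-i}\ell_{J+1-i}/\ell_J.$$
Then $\ell_i=\Theta(q^i)$ and $m_i=\Theta(3^{-i/2})$. Lemma 6.4 applies to the edges $\ell_i\varphi_i$. By symmetry it also applies to the edges $-m_i\varphi_{J+1-i}$, which form the swept path, reversed and rescaled.

Conditions (S1)–(S3) add under orthogonal sums. Take $\theta>0$ and an orthogonal copy $\varphi_i^-$ of the vectors. The **model path**, with edges
$$\theta\ell_i\varphi_i-m_i\varphi^-_{J+1-i},$$
satisfies (S1)–(S3) with $U=u_k^2$, where $u_k^2=\theta^2\ell_k^2+m_k^2$. Note that $3^{-1/2}\le u_{k+1}/u_k\le q$.

### A SELF-REPRODUCING CONFIGURATION

**Parameters.** We choose a small absolute constant $\theta_0$, then a large absolute integer $i_0$, and then any sufficiently large $J$. Constants in $O(\cdot)$ do not depend on these choices. Constants in $O_\theta(\cdot)$ may depend on $\theta_0$ and $i_0$.

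Choose an integer $g$ such that, with
$$\rho=2^{-(J+18g)/20},\qquad \theta=2\rho/\ell_J,$$
we have $\theta\in[\theta_0/2,\theta_0]$. This is possible because increasing $g$ by one multiplies $\theta$ by $2^{-0.9}$.

Since $g/J\to(20\log_2(1/q)-1)/18=0.175\ldots$, we have $0.17J<g<0.18J$. Put $s=\lfloor0.15J\rfloor$. Comparing exponents shows that
$$3^{-(s+g)/2}q^{-J}\quad\text{and}\quad(3/2)^g\,3^{-s/2}\quad\text{are exponentially small in }J. \tag{3}$$

**Roles.** The **skeleton** consists of path points $p_0,\dots,p_J$ and nineteen **riders**. The riders $c_1,\dots,c_{18}$ have index $J-g$, and the rider $b$ has index $i_0$. The point $b$ will later be duplicated many times.

Put $\gamma_i=\delta_i^2$. For both rider indices $i$, our order of choices makes
$$\delta_i,\qquad \ell_i/\gamma_i^2,\qquad 3^{-i/2}/(\gamma_i^2\theta\ell_i) \tag{4}$$
smaller than any prescribed absolute constant.

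The twenty points $p_0,c_1,\dots,c_{18},p_J$ are **hosts**. Each carries a **template** of $J+19$ further points. A template point moves exactly when its host does, and toward the same target.

A **phase** has $J$ rounds. The movers in round $k$ are $p_0,\dots,p_{k-1}$, the riders of index less than $k$, and their templates. For $k<J$ the target is $p_k$. In round $J$, each skeleton point $v\ne p_J$ has its own target in the template of $p_J$.

After the phase, roles are reassigned by the permutation $\sigma$ given by
$$p_i\mapsto p_{J-i}\ \ (0<i<J),\qquad p_J\mapsto p_0\mapsto c_1\mapsto\dots\mapsto c_{18}\mapsto p_J,\qquad b\mapsto b.$$

**Skeleton positions.** Let $H$ be spanned by the $\varphi_i$ and one unit vector $e_v$ for each rider $v$. The $e_v$ are orthogonal to each other and to all the $\varphi_i$. We work in the orthogonal sum of twenty copies of $H$, cyclically permuted by an isometry $T$, and take $\varphi_i^-=T^{-1}\varphi_i$.

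Let $\Pi$ be the orthogonal projection of this whole space onto $\operatorname{span}\{\varphi_i:i>J-s\}$. Put
$$B=(1-3^{-J})\Pi,\qquad A=I-B,\qquad \|z\|_A^2=\langle z,Az\rangle.$$
The operator $A$ is positive definite, and $|(I-\Pi)z|\le\|z\|_A\le|z|$.

Let $a\in H$ satisfy $|a|\le C_1\theta$. Both $a$ and the absolute constant $C_1$ will be fixed in Lemma 6.6. Define a map $F$ from the skeleton to $H$ by
$$F(p_J)=0,\qquad F(p_i)-F(p_{i-1})=\theta\ell_i\varphi_i\ \ (2\le i\le J),\qquad F(p_0)=a,$$
and, for a rider $v$ of index $i$,
$$F(v)=(1-\gamma_i)F(p_i)+\gamma_iF(p_{i+1})+\gamma_i^2\theta\ell_i\,e_v.$$

A hat denotes the result of applying the linear operations of rounds $1,\dots,J-1$. Define $G$, $P$ and $X$ by
$$G(\sigma v)=\frac{T^{-1}B\bigl(\hat F(v)-\hat F(p_1)\bigr)}{2\rho},\qquad P=F+G,\qquad X(v)=\frac{\hat P(v)-\hat P(p_J)}{2\rho}.$$
The skeleton starts at $P$. Thus $X$ is its position just before round $J$, with origin $p_J$ and unit length $2\rho$.

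**Template positions.** For $v\ne p_J$ set
$$Y(v)=T\bigl(F(\sigma v)-a\bigr)-AX(v).$$
The initial offsets of the template points from their hosts are
$$2\rho\,Y\ \text{ at }p_J,\qquad 2\rho\,(2^g\rho\,T)^{19-j}\,Y\ \text{ at }c_j,\qquad 2T^{-1}Y\ \text{ at }p_0. \tag{5}$$
In round $J$, the target of $v$ is the point with offset $2\rho Y(v)$. Call the whole configuration $Z$.

**A phase carries $Z$ to a translate of $\rho TZ$, after roles are reassigned.** Indeed, in the coordinates of $X$, the point $v$ ends at
$$\tfrac12\bigl(X(v)+Y(v)\bigr)=\tfrac12\bigl(TF(\sigma v)-Ta+BX(v)\bigr).$$
The right side is also correct for $v=p_J$. Since $B$ vanishes on $T^{-1}H$, it equals $\frac12TP(\sigma v)$ plus a constant.

The offsets at $p_J$, $c_j$ and $p_0$ are halved $0$, $g$ and $J$ times, respectively. They reproduce (5) because $\rho^{20}=2^{-J-18g}$.

It remains to choose $a$ so that all the rounds are forced.

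**Lemma 6.5.** Uniformly for $|a|\le C_1\theta$, the following hold.

(a) Edge $i$ of the path $P$ differs from the model edge by $O(\theta)$ if $i=1$, by $O(3^{-J})$ if $2\le i\le s$, and by $O(3^{-i/2})$ if $i>s$.

(b) A rider of index $i$ starts within $2\gamma_i^2\theta\ell_i$ of $(1-\gamma_i)P(p_i)+\gamma_iP(p_{i+1})$.

(c) We have $|X(p_{J+1-i})-X(p_{J-i})|=O_\theta(3^{-i/2})$. The images under $X$ of $p_0,\dots,p_{J-g}$ and all riders have diameter $O_\theta(3^{-g/2})$. Also $|AX(v)|=O_\theta(3^{-s/2})$ for every $v$, and hence $|Y(v)|=O(\theta)$.

*Proof.* For $1\le i<J$,
$$G(p_i)-G(p_{i-1})=-m_iT^{-1}B\varphi_{J+1-i},\qquad G(p_{J-1})=0.$$
The operator $B$ annihilates every $e_v$ and every $\varphi_j$ with $j<J-s$. Since $g\ge s+2$, the map $G$ vanishes at $p_J,b,c_2,\dots,c_{18}$. Finally, $|G(c_1)|=O(2^{-J}/\ell_J)=O(3^{-J/2})$. These facts and (4) give (a) and (b).

Before round $J$, edge $j$ has been multiplied by $2^{j-J}$. The offset from $p_i$ of a rider of index $i$ has been multiplied by $2^{i+1-J}$. This gives the first two statements of (c).

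The last $s$ edges of $X$ lie in the range of $\Pi$, where $A=3^{-J}I$. The other edges and the rider offsets have total length $O_\theta(3^{-s/2})$. This bounds $AX(v)$. $\square$

Put $w(v)=|AX(v)|^2+\|X(v)\|_A^2$.

**Lemma 6.6.** For a suitable absolute $C_1$, there are $a$ with $|a|\le C_1\theta$ and $R\ge\theta/3$ such that
$$|F(\sigma v)-a|^2+w(v)=R^2\qquad\text{for all }v\ne p_J. \tag{6}$$

*Proof.* The points $F(\sigma v)$ in (6) do not depend on $a$, but $w$ does. Given $a$, we seek $a'\in H$ such that $|F(\sigma v)-a'|^2+w(v)$ is independent of $v$ and $\langle a',\varphi_1\rangle=0$. By Lemma 6.5(c),
$$|w(v)-w(v')|=O_\theta(3^{-s/2})\,|X(v)-X(v')|. \tag{7}$$

For $2\le i\le J$, subtract the equations with $\sigma v=p_i$ and $\sigma v'=p_{i-1}$. Both $|F(p_i)|$ and $|F(p_{i-1})|$ are $O(\theta\ell_i)$, so
$$\langle a',\varphi_i\rangle=O(\theta\ell_i)+\frac{w(v)-w(v')}{2\theta\ell_i}.$$
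The last term is $O_\theta(3^{-s/2})$ if $i<J$, and $O_\theta(3^{-(s+g)/2}q^{-J})$ if $i=J$. Both are exponentially small.

For a rider $z$ of index $i$, subtract the equations with $\sigma v=z$ and $\sigma v'=p_i$. This gives
$$\langle a',e_z\rangle=O(\theta\ell_i/\gamma_i^2)+\text{an exponentially small term}.$$
For $z=b$ this follows from (7), since $i_0$ is fixed. For $z=c_j$ we also use $|X(v)-X(v')|=O_\theta(3^{-g/2})$, together with (3) and $\gamma_i^{-2}=O(J^8)$.

These equations determine $a'$ as a continuous function of $a$. By (4) and the eigenvalue bound on the Gram matrix, $|a'|\le C_0\theta+o(1)$ as $J\to\infty$, where $C_0$ does not depend on $C_1$. Take $C_1=C_0+1$. Brouwer's theorem gives a fixed point $a'=a$.

Finally, $w\ge0$ implies $2R\ge|F(p_2)-F(p_1)|=\theta\ell_2$. $\square$

Fix this $a$.

**Lemma 6.7.** Every round of a phase starting at $Z$ is forced.

*Proof.* **Comparison with the model.** Consider the positions just before round $k$, measured from $p_k$. Apart from the riders, there are three deviations from the model path.

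- The errors in edges $2,\dots,J$ total $O(3^{-\max(k,s)/2})=O_\theta((2/3)^s)\,u_k$.
- The error in edge $1$ and the radius of the template at $p_0$ are $O(\theta2^{-k})=O(\theta q^k)\,u_k$.
- The template at $p_J$ has radius $O(\theta\rho)=O(\theta q^{J-k})\,u_k$.

For small $\theta_0$ and large $J$, their sum is at most $\delta_ku_k/1000$ for every $k$.

Now take a rider of index $i$. Since $2^g\rho<1$, the templates at the $c_j$ have initial radius $O(q^J)$. By Lemma 6.5(b), the rider and its template therefore start within $3\gamma_i^2u_i$ of $(1-\gamma_i)p_i+\gamma_ip_{i+1}$.

Before round $k$ they are consequently within $O(\gamma_iq^{|k-i|})\,u_k$ of $p_i$. By (4) and $\delta_i\le(1+|i-k|)^2\delta_k$, this is also at most $\delta_ku_k/1000$.

Thus every point is within $\delta_ku_k/500$ of the corresponding model point, and squared distances change by at most $\delta_ku_k^2/100$. Conditions (S1) and (S2) give (F2) and (F3) in all rounds.

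For $k<J$, (S3) gives (F1), except when the competing non-mover $z$ is a rider of index $k$ or belongs to its template. In that case every mover $x$ still satisfies $|x-p_{k+1}|^2\le|x-p_k|^2-\delta_ku_k^2/8$. By convexity and (4),
$$|x-z|^2\le|x-p_k|^2-\gamma_k\delta_ku_k^2/8+O(\gamma_k^2u_k^2)<|x-p_k|^2.$$

**Condition (F1) in round $J$.** Use the coordinates of $X$. A mover has the form $x=X(v)+\xi$, where $\xi$ is zero or a template offset. All the vectors $X(v')$ and $AX(v')$ are orthogonal to $TH$. Hence (6) gives
$$|x-Y(v')|^2=|x|^2+\|x\|_A^2+R^2-\|x-X(v')\|_A^2-2\bigl\langle\xi,T(F(\sigma v')-a)\bigr\rangle. \tag{8}$$
We show that the unique maximum over $v'$ is at $v'=v$. There are three cases.

*The template at $p_0$.* Let $\kappa=2^{1-J}/(2\rho)$. By (5), $|\xi|=O(\theta\kappa)$ and $\xi\perp TH$.

For $j\ge1$, the component of $X(p_j)-X(p_0)$ along $\varphi_J^-$ comes only from edges $1$ and $2$. Its absolute value is at least $(1-3^{-J})(1-qm_2)\kappa\ge0.4\kappa$. For a rider $z$ of index $i$, the component of $X(z)-X(p_0)$ along $e_z$ is $(2^i\gamma_i^2\theta\ell_i+O(\theta))\kappa\ge\kappa$, by (4).

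Both directions are annihilated by $\Pi$. So every other skeleton point has $A$-distance at least $0.4\kappa>2|\xi|$ from $X(p_0)$. The last term of (8) vanishes, and the claim follows.

*The template at $c_j$.* The $e_{c_j}$-component shows that every other skeleton point has $A$-distance $\Omega(J^{-8}3^{-g/2})$ from $X(c_j)$. On the other hand, $|\xi|=O(2^{-g})$. For $v'\ne v$ this gives
$$\|x-X(v')\|_A^2-\|x-X(v)\|_A^2=\Omega(J^{-16}3^{-g}).$$
The offset $\xi$ is a multiple, by at most $2^{1-g}$, of some $T^{19-j}Y(z)$. Only the summand $-AX(z)$ of $Y(z)$ can contribute to its component in $TH$. The last term of (8) is therefore $O_\theta(2^{-g}3^{-s/2})$, which is $o(J^{-16}3^{-g})$ by (3).

*Skeleton points.* Here $\xi=0$, and $A$ is positive definite, so it suffices that the points $X(v)$ be distinct. We have shown this for $p_0$. The others are distinguished by their components in $H$.

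Finally, the remaining non-mover is $p_J$, at squared distance $|x|^2$. The value of (8) at $v'=v$ exceeds this, because $R\ge\theta/3$ and $\xi$ is exponentially small. $\square$

A **period** consists of twenty phases. It restores all roles and carries $Z$ to a translate of $2^{-N}Z$, where $N=J+18g$. The configuration $Z$ is affinely dependent, so we must show that its behavior survives perturbation.

**Lemma 6.8.** There is $\zeta=\zeta(J)>0$ with the following property. Replace $b$ by any positive number of copies, and move each point of $Z$ by less than $\zeta$ in a Euclidean space containing $Z$. Then all rounds of all periods remain forced. After $t$ periods, the points other than the copies of $b$ have diameter at least $\zeta2^{-Nt}$.

*Proof.* Consider the linear map that executes one period and multiplies by $2^N$, acting on configurations modulo translation. We show that its powers are bounded. Use three groups of coordinates:

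1. the offsets of template points from their hosts;
2. the edges between the interior points $p_1,\dots,p_{J-1}$;
3. the offsets of the hosts and of $b$ from one fixed interior point.

Group 1 is fixed, because each host jumps $N$ times per period.

Suppose group 1 vanishes. An interior edge is halved $J+1-i$ times in one phase and $i$ times in the next. Thus group 2 is multiplied by $2^{N-10(J+1)}<1$.

Suppose groups 1 and 2 vanish, so that the interior points coincide at a point $u$. The offset of a host or of $b$ from $u$ is halved whenever that host or $b$ jumps. The offset $p_J-u$ is also halved in round $J$, when $u$ moves and $p_J$ does not. Each host offset is therefore multiplied by $2^{N-(N+1)}=1/2$. The offset of $b$ is multiplied by $2^{N-20(J-i_0)}<1$.

The map is block triangular, with one identity block and all other eigenvalues of modulus less than one. Its powers are bounded. A sufficiently small perturbation therefore stays uniformly small after rescaling, and being forced is an open condition on the finitely many rounds of a period.

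The copies of $b$ are never targets, so each follows the same recursion without affecting any other point. Hence $\zeta$ does not depend on their number. $\square$

*Proof of Theorem 6.1(b).* Take $J=\lfloor\sqrt n\rfloor$. The configuration $Z$ has at most $22J$ points, so it embeds in $\mathbb R^{n-1}$. Duplicate $b$ until there are $n$ points. The affinely independent perturbations allowed by Lemma 6.8 form a nonempty open set of simplices.

By Lemma 4.1, each of them has a branch executing all the periods, under any tie-breaking rule. A period contains at least $20(J-i_0)(n-22J)$ bisections and changes the scale by $\rho^{20}=q^{20J+O(1)}$. The result follows from
$$\frac{(J-i_0)(n-22J)}{J+O(1)}=n-O(\sqrt n).\qquad\square$$

*Proof of Theorem 6.2.* Kearfott's theorem gives $Q(n,\epsilon)\le n\operatorname{Log}(\sqrt n/\epsilon)+O(n)$.

For the lower bounds, fix $\eta\in(0,1)$ and choose $J$ with $J-i_0\ge(1-\eta/2)\operatorname{Log}(1/\rho)$. By Lemma A.2, a branch of the regular simplex reaches a face that is a scaled copy of a perturbation allowed by Lemma 6.8. This face has at least $n-C'$ copies of $b$. Its other vertices lie in a fixed face of the initial simplex with at most $C'$ vertices. Both $C'$ and the scale depend only on $\eta$.

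Continue with the periods, using Lemma A.1. Enlarging $C'$ if necessary, for every sufficiently small $\Delta>0$ the branch performs at least
$$(n-C')\bigl((1-\eta/2)\operatorname{Log}(1/\Delta)-C'\bigr) \tag{9}$$
bisections while two vertices in that fixed face remain more than $\Delta$ apart. Taking $\Delta=\pi\epsilon/(2\sqrt n)$ proves the first assertion, since $\eta$ is arbitrary.

For the second assertion, the two vertices have unit $\ell_1$-norm and are supported on a common set of at most $C'$ coordinates. Their distance is therefore at most $1+\sqrt{C'}$ times their angle. Take $\Delta=3\pi(1+\sqrt{C'})\epsilon$. Throughout the bisections counted in (9), the version space contains two interior points at angle greater than $2\pi\epsilon$. No output has error at most $\epsilon$ for both. Values of $\epsilon$ bounded away from zero are covered by enlarging $C_\eta$. $\square$

**Remark.** The lower bounds concern the worst branch and make no claim about typical targets. In Theorem 6.2 ties are chosen adversarially. Theorem 6.1(b) holds for every tie-breaking rule.

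## 7 CONCLUSION

In the worst case, longest-edge bisection of a simplex with $n$ vertices spends $n-\Theta(\sqrt n)$ steps per factor $\sqrt3/2$ of diameter. The square root has the same source in both bounds. Sustaining maximal speed for $J$ rounds keeps order $J$ vertices waiting, while renewing the targets costs every vertex a constant delay.

For learning, this shows that the bound obtained in the proof in [1] is asymptotically exact, including its constant. Each query halves the volume of the version space, yet in the worst case it provides only about $0.2075$ bits of accuracy per $n$ queries for each bit that the coordinate-wise method provides.

## Appendix

### Reaching any configuration from the regular simplex

In this appendix we are free to choose among tied longest edges.

**Lemma A.1** (face lifting; compare [7]). Any sequence of longest-edge bisections of a face can be carried out within a branch of the whole simplex, with no additional jumps by the vertices of that face.

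*Proof.* If a longest edge of the simplex exceeds the diameter of the face, it has an endpoint outside the face. Let that endpoint jump. By Kearfott's theorem this can happen only finitely many times in a row. Afterwards, the next desired edge of the face is a longest edge of the simplex. $\square$

Call a configuration $z_1,\dots,z_h$ **reachable** if, for every $\zeta>0$, there are $C'$ and $\kappa>0$ with the following property. For every $M\ge1$, a regular simplex with edge length $\sqrt2$ and at least $M+C'$ vertices has a descendant with a face such that:

- after division by $\kappa$ and an isometry, its vertices lie within $\zeta$ of $z_1$ (repeated $M$ times), $z_2,\dots,z_h$;
- the vertices representing $z_2,\dots,z_h$ lie in a face of the initial simplex with at most $C'$ vertices.

**Lemma A.2.** Every configuration is reachable.

*Proof.* **Binary coordinates.** Suppose $z_i\in\{0,1\}^K$. Padding with zeros, assume that $K$ is a power of two. Regard the initial vertices as orthonormal vectors.

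Arrange some of these vectors in an array with one row for each $z_i$ and $K$ blocks of $2^t$ columns. Different columns use disjoint sets of vectors. In the first column of each block, all rows receive different vectors. In each other column of block $j$, two rows receive the same vector exactly when their $j$-th bits agree. Now replace row $1$ by $M$ copies, which receive distinct vectors in the very first column and agree elsewhere. The array uses at most $M+hK2^t$ vertices.

For a row $i$ and a dyadic interval $I$ of columns, let $x(i,I)$ be the average of the corresponding entries. Suppose that the distinct points $x(i,I)$ with $|I|=2^r$ form a face. This holds for $r=0$. Their squared distances are at most $2^{1-r}$, with equality for points from different intervals.

Let $I$ have length $2^{r+1}$, with left half $I'$ and right half $I''$. By construction, $x(i,I')$ determines $x(i,I'')$. Let each point $x(i,I')$ jump toward the corresponding $x(i,I'')$. All these jumps use longest edges of the face, and they produce the points $x(i,I)$.

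By Lemma A.1 and induction, we obtain the averages of the complete rows. Multiply them by $K2^t/\sqrt{2(2^t-1)}$. The columns that encode bits give an isometric copy of the $z_i$. The remaining columns contribute a vector of norm $\sqrt{K/(2(2^t-1))}$ to each point. This tends to zero as $t\to\infty$, independently of $M$.

**Integer coordinates.** Suppose that all configurations with coordinates in $\{0,\dots,2^r\}$ are reachable. Given $z_i\in\{0,\dots,2^{r+1}\}^K$, write $z_i=x_i+y_i$ with $x_i,y_i\in\{0,\dots,2^r\}^K$.

Add $h+2$ blocks of $\Lambda$ new coordinates, and let $\chi_i$ be the indicator of block $i$. By hypothesis, the configuration consisting of
$$\tilde x_i=(x_i,\chi_i),\qquad \tilde y_i=(y_i,\mathbf 1-\chi_i)$$
is reachable, with $\tilde x_1$ as the repeated point.

Up to terms bounded independently of $\Lambda$, the squared distance from $\tilde x_i$ to $\tilde y_j$ is $(h+2)\Lambda$ if $i=j$ and $h\Lambda$ otherwise. Within either family it is at most $2\Lambda$. For large $\Lambda$, the round in which each $\tilde x_i$ jumps toward $\tilde y_i$ is therefore forced, and it remains forced under small perturbations.

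This round produces the points $(z_i,\mathbf 1)/2$, and the repeated point is not a target. So the configuration $z_1,\dots,z_h$ is reachable.

Finally, reachability is preserved by similarities and by limits. Every configuration is a limit of scaled and translated configurations with nonnegative integer coordinates. $\square$
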